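# Undecidability of the stability of synchronous states in sparse excitatory–inhibitory networks with delayed pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local stability of synchrony is studied in networks of identical excitatory and inhibitory neurons with fixed in-degrees, coupled by delayed δ-pulses. The input is assumed to be subthreshold and inhibition-dominated, and the phase response curve positive and increasing. Two cases are known to be solvable: networks without excitation, and leaky integrate-and-fire neurons. We prove that, among neurons with a convex or concave velocity field, there are no others. For every other such neuron and any nonzero amount of excitation, there is a finite set of synaptic weights for which no algorithm can tell from the wiring whether synchrony is exponentially stable or has a positive Lyapunov exponent. The same exponent decides finite-amplitude stability in the limit of narrow pulses, whatever their relative width. The undecidability concerns arbitrary wirings, not typical random ones.

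## I. INTRODUCTION

Full synchrony is the most elementary collective state of a network of oscillators [1], and its stability is usually the first property to be determined. In smooth systems one linearizes the equations and computes the Floquet multipliers. Neurons, however, communicate through short pulses [2], and this procedure becomes delicate as soon as the connectivity is not all-to-all.

The difficulty was identified by Timme, Wolf and Geisel [3,4]. With delayed δ-pulses, the first-order response of a neuron depends on the order in which its inputs arrive. The stability matrix is therefore replaced by a large family of matrices, selected by the perturbation itself (see also Ref. [5]). This multi-operator problem has been solved for arbitrary strongly connected wirings in two situations. If all the connections are inhibitory, the matrices are stochastic and synchrony is stable [4]. If the neurons are of leaky integrate-and-fire (LIF) type, the matrices coincide and one is back to an eigenvalue problem [6].

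A finite pulse-width restores differentiability [7]. Afifurrahman, Ullner and Politi [8] exploited this fact to construct the Floquet matrix of a sparse network with an excitatory and an inhibitory population. They found that its spectrum remains sensitive to the relative width of the two kinds of pulses, even when both are narrow. Floquet theory, however, describes time shifts much smaller than the pulse-width. One would also like a criterion for perturbations that remain finite as the pulses become narrow.

Here we show that, in the presence of a transmission delay, no general criterion of this kind exists. We fix a neuron with a positive and increasing phase response curve (PRC), and a subthreshold input in which inhibition prevails but excitation is present. We require only that the velocity field is not point-symmetric, a condition met by every convex or concave field except the LIF one. We then find a finite set of weights such that the stability of synchrony is an undecidable property of the wiring. This is not an effect of marginal cases: the maximal Lyapunov exponents of the networks we construct stay a fixed distance away from zero.

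Undecidability has a long history in dynamics. Turing machines can be encoded in piecewise linear maps [9,10] and in spiking networks [11]. Blondel *et al.* [12] used Hooper's immortality theorem [13] to prove that the global stability of saturated linear systems is undecidable. We borrow from these works the encoding of a tape in a Cantor set and the use of immortality. Recently, undecidability has been established for the Lyapunov stability of polynomial vector fields [14] and for the stationarity of rectified Hawkes processes [15]. The latter construction, like ours, replaces constants by an amplitude variable and contains a shutdown mechanism.

In those works the coefficients of the system can be chosen freely. Here the neuron and its total input are prescribed, the excitation may be arbitrarily weak, and the computation must be carried out by infinitesimal shifts of periodic spike trains. Moreover, each neuron distorts its input nonlinearly and retains a fading memory of its past. Most of the proof is devoted to cancelling these two effects exactly.

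The model is defined in Sec. II. In Sec. III we derive the first-order dynamics, and state and prove the main theorem. In Sec. IV we apply it to the PRC of Ref. [8], to identical synapses, and to pulses of finite width. Open problems are collected in Sec. V.

## II. MODEL

We consider $N$ neurons, each either excitatory or inhibitory. The weight $J_{jk}$ of a connection $k\to j$ is positive if $k$ is excitatory and negative otherwise. There are no self-connections. Every neuron has $K_e$ excitatory inputs of total weight $q_e$ and $K_i$ inhibitory inputs of total weight $-q_i$. We write $Q=q_e-q_i$. The phases obey

$$\dot\Phi^j=1+\Gamma(\Phi^j)\,(E^j-I^j),\tag{1}$$

where the PRC $\Gamma$ is bounded and piecewise $C^1$. On reaching $\Phi=1$ a neuron fires, and its phase is held at 0 for a refractory time $t_r$.

A spike emitted by an excitatory neuron $k$ at time $t_0$ contributes $J_{jk}\alpha e^{-\alpha(t-t_0-d)}$ to $E^j$ for $t>t_0+d$. An inhibitory spike contributes $|J_{jk}|\beta e^{-\beta(t-t_0-d)}$ to $I^j$. The delay $d$ is such that $\Phi_*=d-t_r\in(0,1)$. The model of Ref. [8] has weights $J$ and $-gJ$ and no delay. We include the delay, as in Ref. [4], because otherwise the δ-pulses of a synchronous volley would fall in the refractory period.

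Two assumptions are made throughout.

**(A1)** Inhibition prevails: $0\le q_e<q_i$.

**(A2)** On an open interval below threshold that contains $\Phi_*$, the PRC is $C^1$ with $\Gamma>0$ and $\Gamma'>0$, and the potential $U(\Phi)=\int_{\Phi_*}^{\Phi}d\phi/\Gamma(\phi)$ takes all values in $[-q_i,q_e]$.

On this interval Eq. (1) reads

$$\dot U=f(U)+E-I,\qquad f(U(\Phi))=1/\Gamma(\Phi),\tag{2}$$

with a velocity field satisfying $f>0$ and $f'<0$. The LIF neuron corresponds to an affine $f$. The main theorem needs one further condition.

**(N)** The function $f(U)+f(Q-U)$ is not constant on $[-q_i,q_e]$.

A sum of two convex functions is constant only if both are affine. Hence (N) holds whenever $f$ is convex or concave, and not affine, on this interval.

Until Sec. IV A we work with δ-pulses, which act as $U\to U+J_{jk}$. The synchronous state then has period $T=d+1-U^{-1}(Q)$.

## III. STABILITY ANALYSIS

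### A. General theory

Let neuron $j$ emit its $n$th spike at time $nT+\tau_j(n)$. Uniform shifts are neutral, so we measure a perturbation by its spread $\|\tau\|=\max_j\tau_j-\min_j\tau_j$. Synchrony is called *stable* if there are $C$ and $r<1$ such that $\|\tau(n)\|\le Cr^n\|\tau(0)\|$ for all sufficiently small $\|\tau(0)\|$.

The first-order dynamics is that of Ref. [4], and we recall its derivation. Let $t_1\le\dots\le t_K$ be the shifts of the inputs of neuron $j$. Let $Q_l$ be the sum of the first $l$ weights, so that $Q_0=0$ and $Q_K=Q$. The first pulse finds the phase $\Phi_*+t_1-\tau_j$. The $l$th pulse multiplies a small phase deviation by $f(Q_{l-1})/f(Q_l)$, and the phase then gains $t_{l+1}-t_l$ before the next one. Up to $O(\|\tau\|^2)$, the new shift is therefore

$$t_K-\frac{f(0)}{f(Q)}(t_1-\tau_j)-\sum_{l=1}^{K-1}\frac{f(Q_l)}{f(Q)}(t_{l+1}-t_l).$$

Equivalently, $\tau(n+1)=F(\tau(n))+O(\|\tau(n)\|^2)$, where

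$$F_j(\tau)=R\,\tau_j+(1-R)\,\mathcal C_j,\qquad \mathcal C_j=\sum_{l=1}^K\big[\nu(Q_l)-\nu(Q_{l-1})\big]\,t_l,\tag{3}$$

and

$$R=\frac{f(0)}{f(Q)}\in(0,1),\qquad \nu(q)=\frac{f(q)-f(0)}{f(Q)-f(0)}.$$

Notice that $\nu(0)=0$, $\nu(Q)=1$ and $\nu'<0$. Simultaneous inputs act in Eq. (3) as a single input carrying the sum of their weights. The factor $R$ is the conditional multiplier of a periodically forced neuron, so the conditional Lyapunov exponent is always negative here.

The map $F$ is Lipschitz and positively homogeneous, and it commutes with uniform shifts. Put $\|F^n\|=\max_{\|\tau\|=1}\|F^n(\tau)\|$ and

$$\rho=\lim_{n\to\infty}\|F^n\|^{1/n}=\inf_n\|F^n\|^{1/n}.$$

The maximal Lyapunov exponent is $\lambda_M=(\ln\rho)/T$.

Synchrony is stable if and only if $\rho<1$. Indeed, $\tau(n)=F^n(\tau(0))+O(\|\tau(0)\|^2)$ for each fixed $n$. If $\|F^n\|\le1/4$ for some $n$, small spreads are halved every $n$ periods. Conversely, stability gives $\|F^n\|\le Cr^n$ on letting the amplitude tend to zero.

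The two solvable cases can be read off Eq. (3). If $q_e=0$, each step applies a stochastic matrix whose entries are bounded below on the diagonal and on the connections. In a strongly connected network, $N$ such steps contract the spread by a fixed factor. If $f$ is affine, $F$ is the single matrix $R\,\mathbb 1+(1-R)\mathbf J/Q$.

A Turing machine is *immortal* if it runs forever from some configuration, that is, from some state and some arbitrary content of its infinite tape. Hooper [13] proved that no algorithm decides whether a given machine is immortal.

**Theorem 1.** *Fix a neuron, a delay and totals $q_e>0$, $q_i$ satisfying (A1), (A2) and (N), and fix $K_e,K_i\ge5$. There are a finite set $\mathcal W$ of weights, constants $\theta<1<\Lambda$, and an algorithm that converts any Turing machine into a strongly connected network with weights in $\mathcal W$, such that*

$$\rho\ge\Lambda\ \text{ if the machine is immortal},\qquad \rho\le\theta\ \text{ otherwise}.$$

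*Hence no algorithm decides from the wiring whether synchrony is stable, or computes $\rho$ within $(\Lambda-\theta)/3$. If $f$, $q_e$ and $q_i$ are computable, so are the elements of $\mathcal W$.*

By wiring we mean a directed graph whose edges are labelled by elements of $\mathcal W$. It is a finite combinatorial object.

The proof occupies the rest of this section. Given $\theta\in(0,1)$, we call a sequence on $\mathbb Z$ *tempered* if it is $O(\theta^n)$ as $n\to-\infty$, and *negligible* if it is $O(\theta^n)$ on all of $\mathbb Z$. For an orbit of $F$ these terms refer to its spread. The following lemma allows us to ignore transients.

**Lemma 1.** *If every tempered orbit $(\tau(n))_{n\in\mathbb Z}$ of $F$ is negligible, then $\rho\le\theta$.*

*Proof.* Suppose $\rho>\theta$. Consider the compact space of sequences $(e_i,r_i)_{i\in\mathbb Z}$, where $\|e_i\|=1$ modulo uniform shifts and $0\le r_i\le\|F\|$. Since $\|F^n\|\ge\rho^n$, there are segments of length $n$ with $F(e_i)=r_ie_{i+1}$ and $\prod_i r_i\ge\rho^n$. Extend each segment periodically and take the uniform measure on its translates.

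A weak limit point of these measures is shift-invariant and is carried by sequences with $F(e_i)=r_ie_{i+1}$ for all $i$. By upper semicontinuity, the mean of $\ln r_0$ is at least $\ln\rho$. By Birkhoff's theorem, there is such a sequence whose forward and backward averages of $\ln r_i$ converge to the same number $\chi>\ln\theta$. It defines an orbit with $\|\tau(n)\|=e^{\chi n+o(|n|)}$, which is tempered but not negligible. ∎

### B. Circuits

From now on $\theta>\max(R,|2R-1|)$. Its value is fixed in Sec. III D. Let $z$ be the forward shift in $n$. A rational function of $z$ that is finite at infinity and has its poles in $|z|<\theta$ acts on tempered sequences by causal convolution, and it preserves negligibility. The basic example is

$$\zeta=\frac{1-R}{z-R},\qquad (\zeta u)(n)=(1-R)\sum_{t\ge1}R^{t-1}u(n-t).\tag{4}$$

This filter is injective and preserves inequalities.

A *circuit* is a finite set of nodes together with a *ground*, whose signal is 0. Each node reads the ground and at most four other nodes. Its inputs carry real weights that sum to $Q$, the positive ones summing to less than $q_e$. We call this list of weights the *gate* of the node. A *solution* assigns to every node a tempered sequence $x$ such that $x=\zeta\mathcal C$, with $\mathcal C$ given by Eq. (3).

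**Lemma 2.** *Every circuit can be turned into a strongly connected network of the type defined in Sec. II, whose tempered orbits under $F$ correspond, up to uniform shifts, to the solutions of the circuit. Finitely many gates give finitely many synaptic weights.*

*Proof.* A *relay* is a node with a single input, of weight $Q$. Represent the ground by two relays $o,o'$ that read each other. Add a chain of relays $o\to r_1\to r_2\to\cdots$, with one $r_i$ for each node of the circuit.

Give every node an additional pair of opposite weights from a common origin, chosen to bring its totals to $q_e$ and $-q_i$. The origin is the $i$th circuit node for $r_i$, the end of the chain for $o$, and $o$ for all other nodes. These pairs cancel in Eq. (3), and they make the graph strongly connected.

Now replace each node by $K_e$ excitatory and $K_i$ inhibitory *twins* with identical incoming synapses. Positive weights are supplied by excitatory twins and negative weights by inhibitory ones. A node has between one and five origins of each sign, so splitting weights among twins gives exactly the in-degrees $K_e$ and $K_i$. Discard the twins with no outgoing synapse. Every remaining neuron projects to all the twins of some node, so the network is strongly connected.

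The difference between two twins is multiplied by $R$ at each step. On a tempered orbit it vanishes, because $R<\theta$. The difference between $o$ and $o'$ is then multiplied by $2R-1$, and it vanishes too. The ground is thus constant, and a uniform shift sets it to zero. The chain then vanishes, and the remaining equations are $x=\zeta\mathcal C$. Conversely, any solution defines an orbit in this way. ∎

The gates are nonlinear, but they can be combined into exactly linear devices. By a *source* we mean a sequence $u$ or $|u|$, where $u$ is the signal of a node.

**Lemma 3.** *There is an integer $\ell$ such that, for any $|c_1|,|c_2|\le2$, a feed-forward circuit produces $\zeta^\ell(c_1v_1+c_2v_2)$ from arbitrary sources $v_1,v_2$.*

*Proof.* *Two-input gates.* For $-q_i<q<q_e$, put the weight $q$ on $u$ and $Q-q$ on $u'$. Equation (3) gives

$$\mathcal C=u'+a_q(u-u')+\kappa_q|u-u'|,\tag{5}$$

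$$a_q-\kappa_q=\nu(q),\qquad a_q+\kappa_q=1-\nu(Q-q).$$

For $q<Q$ both slopes exceed 1, and we call the gate an amplifier. Such values of $q$ exist because $q_e>0$. By (N), some $\kappa_q$ is nonzero. Replacing $q$ by $Q-q$ preserves $\kappa_q$ and changes $a_q$ into $1-a_q$. We can therefore fix a gate with $a>0$ and $\kappa\ne0$.

*A dominating signal.* From two nodes $u_1,u_2$, form $g_i=\zeta(au_i+\kappa|u_i|)$ and $g_i'=\zeta u_i$. Both are $O(\zeta|u_i|)$, and

$$g_i-ag_i'=\kappa\,\zeta|u_i|.\tag{6}$$

Feed these four signals to a gate with weights $-\eta\kappa$ on $g_i$ and $\eta\kappa a$ on $g'_i$, the remainder being on the ground. As $\eta\to0^+$, the partial sums $Q_l$ are close to 0 for inputs that precede the ground, and close to $Q$ for those that follow it. Hence

$$\mathcal C=\eta\kappa\sum_i\big[\phi(g_i)-\phi(ag'_i)\big]+o(\eta)\sum_i\zeta|u_i|,$$

where $\phi(0)=0$ and $\phi$ has slope $|\nu'(0)|$ on the negative axis and $|\nu'(Q)|$ on the positive one. By Eq. (6), for small $\eta$ this is at least a positive multiple of $\sum_i\zeta|u_i|$.

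Pass the output through a chain of amplifiers with $u'=0$. For some $j$ we obtain a node $B$ such that

$$B\ge2(|\bar u_1|+|\bar u_2|),\qquad \bar u_i=\zeta^ju_i,$$

at all times and for all inputs. The signals $\bar u_i$ are supplied by relays.

*Small coefficients.* Since $\bar u_i\le B$, two-input gates produce

$$V_1=\zeta\big(\tfrac23\bar u_1+\tfrac13B\big),\qquad V_2=\zeta\big(\tfrac13\bar u_2+\tfrac23B\big),\qquad V_3=\zeta B.$$

These satisfy $0\le V_1\le V_2\le V_3$, so a gate that reads them is linear. Because $\nu'(Q)\neq0$, its three coefficients can take any sufficiently small values. The choice $(\frac32c_1,\,3c_2,\,-\frac12c_1-2c_2)$ cancels $B$ and yields $\zeta^{j+2}(c_1u_1+c_2u_2)$.

*General coefficients.* Apply the same amplifier to $(u,u')$ and to $(u',u)$. By Eq. (5), the outputs differ by exactly $(2a_q-1)\,\zeta(u-u')$, with $2a_q-1>1$. Iterate this, starting from $(u,0)$, and take the difference by the previous step. This gives an arbitrarily large linear gain. Any bounded range of coefficients is therefore available at a fixed depth. Finally, Eq. (6) provides the sources $|u_i|$, and relays equalize the depths. ∎

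Consequently, a sum $\sum_ic_i\zeta^{j_i}v_i$ of $n_*$ monomials in arbitrary sources is the output of a feed-forward circuit, provided that

$$j_i\ge\ell\,\big[\,2+\log_2n_*+\log_2\max(1,|c_i|)\,\big]\quad\text{for all } i.\tag{7}$$

One multiplies by $c_i$ in factors of modulus at most 2, pads with relays, and adds along a binary tree. If the $c_i$ belong to a fixed finite set, so do the gates, whatever the number of monomials.

### C. A machine with leaky variables

Lemma 3 does not remove the memory contained in $\zeta$. We therefore encode the Turing machine in a system that has a memory of its own.

Let $\sigma(x)=\min(1,\max(0,x))$ and $\varepsilon=1/5$. A *term* is an expression $\sigma(a_0+a_1X_i+a_2X_j)$; the constant $1=\sigma(1)$ is an example. We consider equations

$$X_i(k+1)=\varepsilon X_i(k-1)+\mathcal N_i(X(k)),\qquad k\in\mathbb Z,\tag{8}$$

where each $\mathcal N_i$ is a linear combination of terms. For bounded sequences they are equivalent to

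$$X_i(k)=\sum_{l\ge0}\varepsilon^l\,\mathcal N_i\big(X(k-1-2l)\big).\tag{9}$$

A *check* is a sum of terms with signs $\pm1$. A bounded solution is *accepted* if all checks vanish at all times.

**Lemma 4.** *From any Turing machine one can construct a system (8), with finitely many checks, that has an accepted solution if and only if the machine is immortal. The number of terms in each $\mathcal N_i$ is bounded, and all coefficients belong to a finite set, independently of the machine.*

*Proof.* *Two stacks.* Encode the tape symbols by binary blocks of equal length, the machine halting on unused blocks. Store the two halves of the tape in two infinite binary stacks. Each instruction becomes a finite sequence of pops and pushes, with one such sequence for each possible block uncovered by a move.

We obtain a finite directed graph whose edges prescribe, for each stack, one of five operations: push 0, push 1, pop 0, pop 1, or idle. A pop is allowed only if the indicated bit is on top. The machine is immortal exactly when this device has an infinite run. By compactness, this is equivalent to having a run indexed by $\mathbb Z$.

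Represent the five operations by the affine maps

$$A_o(x)=x/3,\quad (x+2)/3,\quad 3x,\quad 3x-2,\quad x.$$

A run gives two real orbits in $[0,1]$, by encoding a stack $\omega$ as $\sum_{i\ge1}2\omega_i3^{-i}$. Conversely, a path whose two real orbits stay in $[0,1]$ gives a run. To see this, decode $x$ as $\omega(x)=0\,\omega(3x)$ if $x\le1/3$, as $1\,\omega(3x-2)$ if $x\ge2/3$, and as $000\dots$ otherwise.

*Free bits.* A bit consists of two variables $p,\xi$ and the term $b=\sigma(3p-1)$, with

$$\mathcal N_p=6\sigma(p)-4b-1,\qquad \mathcal N_\xi=b.$$

The check $\sigma(6p-2)-\sigma(6p-3)$ vanishes exactly when $b\in\{0,1\}$. Every binary sequence $b(k)$ occurs. Indeed,

$$p(k)\mapsto\tfrac16\big[p(k+1)-\varepsilon p(k-1)+4b(k)+1\big]$$

is a contraction of $[0,1]^{\mathbb Z}$. Its fixed point has $p(k)\le1/3$ when $b(k)=0$, and $p(k)\ge2/3$ when $b(k)=1$.

By Eq. (9), $\xi(k)-b(k-1)\in[0,1/4]$. The term $b^-=\sigma(2\xi-1)$ therefore equals $b(k-1)$. Moreover, for $x\in[0,1]$,

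$$b^-x=4\sigma\big(\tfrac x4+\xi-\tfrac34\big)-4\sigma\big(\xi-\tfrac34\big).\tag{10}$$

*The path.* Introduce a bit $b_e$ for each edge. Use checks to impose $\sum_eb_e=1$ and, at each vertex, $\sum_{e\ \rm out}b_e=\sum_{e\ \rm in}b_e^-$. These say that the selected edges form a path.

For each stack and each operation $o$, introduce two more bits $b_o$ and $\tilde b_o$. Impose that $b_o$ is the sum of the $b_e$ over the edges prescribing $o$, and that $\tilde b_o=b_o^-$.

*The stacks.* Give each stack a variable $x$, with the checks $\sigma(-x)$ and $\sigma(x-1)$, which confine it to $[0,1]$. Set

$$\mathcal N_x=\sum_o\big[b_o^-A_o(x)-\varepsilon\,\tilde b_o^-A_o^{-1}(x)\big],$$

where the products are written by means of Eq. (10). Let $A_k$ be the map selected at time $k-1$, and put $\Delta_k=x(k+1)-A_k(x(k))$. Equation (8) becomes

$$\Delta_k=\varepsilon\big[x(k-1)-A_{k-1}^{-1}(x(k))\big].$$

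Every exact orbit satisfies this equation. Conversely, it implies $|\Delta_k|\le\frac35|\Delta_{k-1}|$. A bounded solution thus has $\Delta_k\equiv0$ and is an exact orbit. ∎

### D. Clock and sampling

One step of Eq. (8) will last $L$ firing periods. We use an even integer $m$ and an odd integer $L\gg m$, both fixed below, and we set $\Lambda=2^{1/L}$.

*The data filter.* We need a filter whose response, sampled every $L$ steps, reproduces the kernel of Eq. (9). The idea is that of Nyquist's interference-free pulses [16]. For $t\ge0$ let

$$h(t)=\Lambda^t\,\varepsilon^{(t-L)/(2L)}\prod_{l=0}^{m-1}\frac{\sin[\pi(t-l)/(2L)]}{\cos[\pi l/(2L)]}.$$

The product has period $2L$, so that for all integers $l\ge0$

$$h(2lL)=0,\qquad h\big((2l+1)L\big)=\Lambda^{(2l+1)L}\varepsilon^l.\tag{11}$$

The function $h$ is a combination of the $m+1$ exponentials $z_j^t$, where $z_j=(4/5)^{1/(2L)}e^{\mathrm i\pi j/L}$ and $|j|\le m/2$. It vanishes for $0\le t<m$. Its transfer function is therefore

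$$H=\frac{h(m)\,z}{\prod_j(z-z_j)}=\frac{h(m)}{(1-R)^{m+1}}\;\frac{\zeta^m(1-R+R\zeta)}{\prod_j(1-\mu_j\zeta)},$$

with $\mu_j=(z_j-R)/(1-R)$. Put $D=\prod_j(1-\mu_j^m\zeta^m)$. Then $1-D$ and $DH$ are real polynomials in $\zeta$, divisible by $\zeta^m$ and of degree at most $m(m+1)$. As $L\to\infty$, we have $\mu_j\to1$ and $h(m)=O(L^{-m})$, so the coefficients of $DH$ tend to zero.

*The clock filter.* Let $z_*=\Lambda e^{2\pi\mathrm i/L}$, $\mu_*=(z_*-R)/(1-R)$, and

$$D_*=(1-\mu_*^m\zeta^m)(1-\bar\mu_*^m\zeta^m).$$

A factor $1-\mu^m\zeta^m$ vanishes at the points $z=R+(1-R)\omega\mu$ with $\omega^m=1$. If $\omega\ne1$ and $\mu$ is close to 1, such a point lies inside the unit circle. For large $L$, therefore, all zeros of $D$ and $D_*$ lie inside the unit circle, except for the simple zeros $z_*$ and $\bar z_*$ of $D_*$.

We choose $\theta<1$ larger than the moduli of all these interior zeros. Then $D$ is invertible on tempered sequences. The real tempered solutions of $D_*y=0$ are $y(n)=\mathrm{Re}(Yz_*^n)$, with $Y\in\mathbb C$.

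*The clock.* It consists of a signal $v$ and a brake $P$, which obey

$$v=(1-D_*)\,y,\qquad P=\mathcal K\,(Z+\Xi),\qquad \mathcal K=6(\zeta^m+\zeta^{2m}).\tag{12}$$

Here $\Xi\ge0$ is an error signal, defined below, and

$$y=v-\tfrac12|v+P|+\tfrac12|v-P|,\qquad Z=|v|+|P|-\tfrac12|v+P|-\tfrac12|v-P|.$$

Since $Z=\min(|v|,|P|)\ge0$, we always have $P\ge0$. For large $L$ the two coefficients of $1-D_*$ have modulus at most 3. Hence

$$|y|=(|v|-P)_+,\qquad Z=\min(|v|,P),\qquad 2|v|\le\mathcal K|y|.\tag{13}$$

Let $\Pi_c$ and $\Pi_s$ be the real combinations of $\zeta^m$ and $\zeta^{m+1}$ that take the values $\delta$ and $-\mathrm i\delta$ at $z=z_*$, where $\delta>0$ is small. They exist because $\mu_*$ is not real. Define $c=\Pi_cy$ and $s=\Pi_sy$. When $y=\mathrm{Re}(Yz_*^n)$, we have $c+\mathrm is=\delta Yz_*^n$.

*The samplers.* To each term $\sigma(a_0+\sum_ia_iX_i)$ of Lemma 4 we associate the signal

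$$S=(u-Ms)_+-(u-Ms-c)_+-(-Ms)_++(-Ms-c)_+,\tag{14}$$

$$u=a_0c+\sum_ia_i\,H\hat{\mathcal N}_i.$$

Here $M$ is a large constant, and a hat means that every term is replaced by its signal $S$. Each $S$ is a difference of two numbers lying between 0 and $c$, so

$$|S|\le|c|.\tag{15}$$

Suppose that the clock is *aligned*, meaning that $c+\mathrm is=Az_*^n$ with $A>0$. If all signals satisfy $|S|\le A\Lambda^n$, then $|u|\le C_1A\Lambda^n$, because $\sum_t|h(t)|\Lambda^{-t}<\infty$. The constant $C_1$ does not depend on $M$, $\delta$ or the machine. Choose $M$ with $M\sin(\pi/L)>C_1+1$.

If $L$ does not divide $n$, then $|s|\ge A\Lambda^n\sin(\pi/L)$, since $L$ is odd. The four arguments in Eq. (14) then have the same sign. If $L$ divides $n$, then $s=0$ and $c>0$. Therefore

$$S(n)=\begin{cases}c\,\sigma(u/c)&\text{if } L\mid n,\\ 0&\text{otherwise.}\end{cases}\tag{16}$$

*The error signal.* Two additional checks enforce alignment. Consider the $2L$ lines $\arg(c+\mathrm is)\in\frac{\pi}{2L}\mathbb Z$ in the $(c,s)$ plane. The absolute values of their defining linear forms are linearly independent. They therefore span the $2L$-dimensional space of even continuous functions that are linear on each sector.

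Let $\chi_1$ be a function in this space that vanishes exactly on the lines $\arg\in\frac\pi L\mathbb Z$. Let $\chi_2+c$ be a function in this space that equals $c$ on the rays $\arg\in\frac{2\pi}L\mathbb Z$. This is possible because no two of these rays are opposite. On the opposite rays $\chi_2=-2c$. It follows that $\chi_1$ and $\chi_2$ both vanish along $c+\mathrm is=\delta Yz_*^n\ne0$ exactly when the clock is aligned after a shift of $n$.

Finally, set

$$\Xi=\zeta^{j}\sum_\chi|\zeta^{j}\chi|,\tag{17}$$

where $\chi$ runs over $\chi_1$, $\chi_2$ and the hatted checks of Lemma 4. Then $\Xi\equiv0$ if and only if all these checks vanish identically.

*Realization as a circuit.* We need nodes for $v$, $P$, $v\pm P$, $c$, the $2L$ linear forms, the arguments in Eq. (14), and $\Xi$. The signals $y$, $Z$ and $S$ are then combinations of boundedly many sources, since $g_+=(g+|g|)/2$.

An argument in Eq. (14) has the form $g=H\Sigma+\Pi y$. Here $\Sigma$ is a combination of boundedly many sources with bounded coefficients, and $\Pi$ is a combination of $\Pi_c$ and $\Pi_s$. Since $D$ is invertible, this is equivalent to

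$$g=(1-D)\,g+(DH)\,\Sigma+D\,\Pi\,y.$$

Thus every required node except $\Xi$ is a sum of at most $C_0m^2$ monomials of degrees $j\ge m$, with $C_0$ an absolute constant. If $L$ is large and $\delta$ is then small, a monomial of degree $j$ has a coefficient of modulus at most $(2m+2)^{j/m}$. Condition (7) is therefore satisfied as soon as

$$m\ge\ell\,\big[2+\log_2(C_0m^2)+\log_2(2m+2)\big].$$

We fix $m$, $L$, $M$, $\delta$ and $\theta$ in this order, independently of the machine. Only the exponent $j$ in Eq. (17) depends on the machine, and it is taken large enough for condition (7) to hold there as well. Connecting the outputs of the feed-forward circuits to their inputs gives a circuit whose solutions are exactly those of the equations above.

All coefficients belong to a fixed finite set, and hence so do the gates. They are obtained from finitely many rational choices by elementary functions and by applying $\nu$ and $\nu^{-1}$. In particular, they are computable if $f$, $q_e$ and $q_i$ are.

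### E. Maximal Lyapunov exponent

It remains to show that a single error, however small, stops the clock for good.

**Lemma 5.** *If a solution has $P\not\equiv0$, then $y$ is negligible.*

*Proof.* After a time shift, $W=Z(0)+\Xi(0)>0$. The kernel of $\zeta^j$ is $\binom{t-1}{j-1}(1-R)^jR^{t-j}$ for $t\ge j$. The kernel $\mathcal K(t)$ therefore satisfies $\mathcal K(t+1)\ge R\,\mathcal K(t)$ for all $t$, and

$$\mathcal K(t+i)\le(1+i)^{2m}R^i\,\mathcal K(t)\qquad(t\ge2m,\ i\ge0).$$

Since $y$ is tempered and $R<\theta$, there is $C>0$ such that

$$\sum_{i<2m}\mathcal K(n-i)\,|y(i)|\le C\,\mathcal K(n)\qquad(n\ge2m).$$

Let $\gamma=\min(1,W/C)$. We claim that $Z(n)\ge\gamma|y(n)|$ for all $n\ge2m$. If this holds at the times $2m\le i<n$, then

$$P(n)\ge W\mathcal K(n)+\sum_{2m\le i<n}\mathcal K(n-i)Z(i)\ \ge\ \gamma\,(\mathcal K|y|)(n)\ \ge\ 2\gamma|v(n)|.$$

Equation (13) then gives the claim at time $n$.

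Thus $Z\ge\gamma|y|-e$ on all of $\mathbb Z$, with $e\ge0$ negligible. Any inequality of this form implies

$$P\ge2\gamma|v|-\mathcal Ke,\qquad\text{and hence}\qquad Z\ge\min(1,2\gamma)\,|y|-\mathcal Ke.$$

After finitely many doublings we may take $\gamma=1$. Then $P\ge2|v|-\mathcal Ke$, so $|y|=(|v|-P)_+\le\mathcal Ke$ is negligible. ∎

*Proof of Theorem 1.* We take the network associated with the circuit by Lemma 2.

Suppose that the machine is not immortal, and consider any solution. If $P\not\equiv0$, then $y$ is negligible by Lemma 5. If $P\equiv0$, then $y=v$ and $D_*y=0$, so $y=\mathrm{Re}(Yz_*^n)$. Moreover $\Xi\equiv0$, so all checks vanish.

If $Y\ne0$, the clock is aligned after a time shift. By Eqs. (11), (15) and (16), the bounded sequences

$$X_i(k)=\frac{(H\hat{\mathcal N}_i)(kL)}{A\Lambda^{kL}}\tag{18}$$

then satisfy Eq. (9) and all the checks. This contradicts Lemma 4, so $Y=0$.

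In both cases $y$ is negligible, and so are $v$, $c$ and $s$. By Eq. (15) the signals $S$ are negligible, and so are the sampler arguments and $\Xi$. Since $Z\le|v|$, the same is true of $P$. All other nodes are feed-forward functions of these. Lemmas 1 and 2 give $\rho\le\theta$.

Suppose now that the machine is immortal, and let $X$ be an accepted solution. Set $y=v=\mathrm{Re}(z_*^n)$ and $P=0$, so that the clock is aligned with $A=\delta$. Define each $S$ to be $A\Lambda^{kL}$ times its term evaluated at $X(k)$ when $n=kL$, and zero at other times.

Equations (9) and (11) give Eq. (18). Equation (16) then shows that these signals satisfy Eq. (14). All checks vanish, so $\Xi=Z=0$ and Eq. (12) holds. We have obtained an orbit with $\|\tau(kL)\|\ge|v(kL)|=\Lambda^{kL}$. Hence $\rho\ge\Lambda$.

The undecidability statements follow from Hooper's theorem. ∎

## IV. APPLICATION

We first consider the PRC used in Ref. [8], namely $\Gamma(\Phi)=\Phi-\underline\Phi$ for $\underline\Phi<\Phi<\overline\Phi$ and zero elsewhere, with $\underline\Phi<0<\overline\Phi<1$. Here $f(U)\propto e^{-U}$ is strictly convex and $R=e^Q$. Theorem 1 applies whenever

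$$0<q_e<q_i,\qquad(\Phi_*-\underline\Phi)\,e^{q_e}<\overline\Phi-\underline\Phi.$$

For this PRC a pulse acts affinely on the phase, so Eq. (3) is exact near synchrony. In the immortal case, arbitrarily small multiples of the growing orbit leave a fixed neighbourhood of the synchronous state. Lyapunov stability and asymptotic stability are therefore undecidable as well.

Theorem 1 also limits what a simulation can establish. Suppose that $f$, $q_e$ and $q_i$ are computable. Then *no computable function of $N$ bounds the transient amplification $\sup_n\|F^n\|$ of all stable networks with weights in $\mathcal W$.* Otherwise one could decide immortality by evaluating $\|F^n\|$ for increasing $n$, until it is found to be either below 1 or above the bound.

The use of several different weights can be avoided, at the price of a small change of the neuron.

**Corollary.** *Under the assumptions of Theorem 1, let $g>0$ be rational. After an arbitrarily small change of $q_e$, $q_i$ and of $f$ in the $C^1$ norm, the theorem holds with just the two weights $J$ and $-gJ$, for suitable fixed $J$, $K_e$ and $K_i$.*

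*Proof.* Let $\mathcal S$ be the finite set of all sums of weights entering a common neuron, in the networks of Theorem 1. The map $F$ depends on $f$ only through its values on $\mathcal S$.

Choose a $\mathbb Q$-linear map $\psi$ from the rational span of $\mathcal S$ to $\mathbb Q$ that is close to the identity on $\mathcal S$. Add small smooth bumps to $f$ so that the new field satisfies $\tilde f(\psi(q))=f(q)$ on $\mathcal S$. With the field $\tilde f$ and the weights $\psi(J_{jk})$, the map $F$ is unchanged.

The new weights are rational. For a suitable $J$, the positive ones are multiples of $J$ and the negative ones are multiples of $gJ$. Replace each neuron by sufficiently many twins, split each synapse into unit synapses from distinct twins, and discard the unused twins. As in Lemma 2, twins coincide on tempered orbits, so the proof in Sec. III E still applies. The in-degrees are $\psi(q_e)/J$ and $\psi(q_i)/(gJ)$. ∎

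### A. Finite-amplitude perturbations

We now return to exponential pulses and let $w=\max(1/\alpha,1/\beta)$. The network starts with a volley at the times $\tau_j(0)$ and no earlier pulses. We say that synchrony is *stable in the narrow-pulse limit* if there are $C$ and $r<1$ such that

$$\|\tau(n)\|\le C\big(r^n\|\tau(0)\|+w\big)\tag{19}$$

for all sufficiently small $\|\tau(0)\|$ and $w$. In other words, perturbations of a fixed size are reduced to the scale of the pulse-width.

**Theorem 2.** *For any network satisfying (A1) and (A2), synchrony is stable in the narrow-pulse limit if and only if $\rho<1$. The same holds if the limit is taken at any fixed ratio $\alpha/\beta$. Under the assumptions of Theorem 1, this property is therefore undecidable.*

*Proof.* Assume that all volleys up to the $n$th have a small spread. Place the time origin at the first spike of the $n$th volley. Fix a short window around $t=d$, independent of $w$, that opens after all refractory periods have ended and contains all arrival times well inside it.

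The tails of earlier volleys, and the part of the present one delivered after the window, carry a total charge $O(e^{-b/w})$ for some $b>0$. Outside the window, a non-refractory phase therefore advances as for δ-pulses, up to an error of this size.

Inside the window, let $q(t)$ be the integral of $E-I$ since its opening. By Eq. (2), $\tilde U=U-q$ obeys

$$\frac{d\tilde U}{dt}=f\big(\tilde U+q(t)\big).$$

Up to an exponentially small error, $q(t)\in[-q_i,q_e]$. For a short window, $U$ thus stays in the interval of (A2). The functions $q(t)$ for finite and zero width differ by $O(w)$ in $L^1$, and by an exponentially small amount at the end of the window. By Gronwall's inequality the final phases differ by $O(w)$, and so do the next firing times. Hence

$$\tau(n+1)=F(\tau(n))+O\big(\|\tau(n)\|^2+w\big),\tag{20}$$

uniformly in $n$ and in $\alpha/\beta$.

If $\rho<1$, choose $n_0$ with $\|F^{n_0}\|\le1/4$. For small spreads, Eq. (20) gives $\|\tau(n+n_0)\|\le\frac12\|\tau(n)\|+C'w$. The spreads thus remain small, and Eq. (19) follows. Conversely, let first $w$ and then the amplitude tend to zero in Eq. (19). This gives $\|F^n\|\le Cr^n$, so $\rho<1$. ∎

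This does not conflict with the dependence on $\alpha/\beta$ reported in Ref. [8]. There, the delay is absent and the refractory period cuts off a width-dependent part of each pulse. Moreover, Eq. (19) says nothing about shifts smaller than $w$, which are the ones described by the Floquet multipliers.

## V. CONCLUSIONS AND OPEN PROBLEMS

Under assumptions (A1) and (A2), and for convex or concave velocity fields, the multi-operator problem on strongly connected networks falls into three cases. Without excitation, synchrony is always stable. For LIF neurons, stability is an eigenvalue problem. In every other case it is undecidable for a suitable finite set of weights, however weak the excitation, and although the conditional Lyapunov exponent is negative. A finite pulse-width restores a stability matrix, but the difficulty returns for perturbations that stay finite as the width goes to zero.

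Some cases are not covered. Condition (N) excludes nonlinear fields that are point-symmetric about $Q/2$, and we have not treated exact balance or a prevalence of excitation. For identical synapses we had to modify the neuron slightly. It would be interesting to know whether this can be avoided for the linear PRC.

Finally, our networks are specially wired, and their weights are tuned to produce exact cancellations. The results therefore leave room for a criterion that holds with high probability in the random ensemble of Ref. [8]. By Theorem 2, in the presence of a delay and for narrow pulses, the quantity to determine in that ensemble is the growth rate of the piecewise linear map (3).
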